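# A Converse to the SIMO-MISO Beamforming Duality for Generic Channels and Linear Power Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multiple-input single-output (MISO) network with one weighted power constraint has the same rate region as the single-input multiple-output (SIMO) network obtained by reversing its links. We ask which other SIMO networks have this region, and whether any SIMO network matches a MISO network with several constraints. Beamforming is linear, interference is treated as noise, and there is no time sharing. The SIMO network has the same users, but arbitrary channels, arbitrary antenna numbers and any finite set of weighted power constraints. For almost every complex MISO channel with at least two antennas per transmitter, we prove that the regions coincide if and only if each network is in effect single-constrained and the SIMO network is the reversed one, up to normalization, phases, and a unitary or antiunitary map at each array. For such a channel with a single constraint, the reversed network is already determined by any open piece of the Pareto boundary, or by the rate regions of the groups of at most four users. The nonexistence of a dual under several power constraints needs only that no cross channel be parallel or orthogonal to the direct channel of its transmitter. We also prove nonexistence for generic channels with one power constraint and nonredundant interference temperature constraints, provided that these leave one user unprotected and are slack at some positive Pareto point of the power-constrained region.

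**Index Terms**

Beamforming, network duality, cognitive radio network, rate region, weighted sum rate, principal minors.

## I. Introduction

Duality is the main tool for the design of transmit beamformers. In a MISO network each beamformer affects the signal-to-interference-plus-noise ratio (SINR) of every user. In a SIMO network it affects only one SINR, and the linear minimum mean square error (LMMSE) receiver is optimal. Under a single weighted power constraint, reversing the links and exchanging the noise powers with the constraint weights turns the first problem into the second without changing the rate region [2]–[4].

A cognitive radio network has several constraints. Lai, Zheng, Lee and Tan [1] merge them into one by a convex combination, construct the virtual dual SIMO network of the merged problem, and tune the combination in an outer loop. The minimax dualities in [5]–[7] likewise use a family of dual networks indexed by multipliers. One may ask whether this is forced. Could a fixed SIMO network, perhaps with other channels, more antennas or more constraints, represent the whole rate region? And with one constraint, is link reversal the only possibility?

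With one antenna per node, nothing is forced. The network is its own SIMO representation, and under one constraint a continuum of different networks has the same region (Example 1). For antenna arrays we know of no earlier answer. The failures of duality reported for nonlinear constraints [5] and for relaying [8] concern the reversed channel, and do not exclude other networks. Agreement between a network and its reversal at the level of generalized degrees of freedom [9] does not decide exact equality. The spectral radius descriptions in [1], [10] compute the region from the network, whereas we need to go in the opposite direction.

The closest algebraic work classifies matrices with equal principal minors [11]–[13]. It becomes relevant once the SINRs are known as functions of the powers. A rate region, however, does not record which powers produce which point. Recovering this correspondence is the main step in our uniqueness proof.

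In this paper, we compare a MISO network with all SIMO networks that have the same users and finitely many weighted power constraints. The contributions are the following.

- **Uniqueness.** With one constraint and at least two antennas, the dual is unique up to trivial symmetries for almost every complex channel. It is determined by the subnetworks of at most four users, and four cannot be replaced by three. It is also determined by the optimal weighted sum rates on any positive-measure set of weights at which all users are served.
- **Several power constraints.** If no cross channel is parallel or orthogonal to the direct channel of its transmitter, an exact dual exists only when the power constraints reduce to one.
- **Interference temperature.** For generic channels with one power constraint, nonredundant temperature constraints rule out an exact dual, provided that one user is unprotected and the temperature constraints are slack at some positive Pareto point of the power-constrained region.

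Section II sets up the two models. Section III treats uniqueness, and Section IV treats multiple constraints. Section V gives examples, and Section VI concludes. The proofs are collected in the Appendix.

*Notation:* The superscripts $*$, $\top$ and $\dagger$ denote conjugate, transpose and conjugate transpose. Vector inequalities are componentwise, and a vector is *positive* if all its entries are. We write $\circ$ for the entrywise product, $\mathbf e_l$ for a standard basis vector, and $\Delta=\{\mathbf x\ge\mathbf 0:\mathbf 1^\top\mathbf x=1\}$. The principal submatrix of $\mathbf A$ on a set $T$ is $\mathbf A_T$, with $\det\mathbf A_\emptyset=1$.

## II. System Model

### A. MISO and SIMO Networks

There are $L\ge2$ users. As in [1], $\mathbf h_{li}\in\mathbb C^{N_{\rm T}}$ is the channel from transmitter $i$ to receiver $l$, with $\mathbf h_{ll}\neq\mathbf 0$, and $n_l>0$ is the noise power. Powers $\mathbf p$ and unit beamformers $\mathbf U=[\mathbf u_1,\dots,\mathbf u_L]$ give

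$$
\gamma_l=\frac{p_l|\mathbf h_{ll}^\dagger\mathbf u_l|^2}{n_l+\sum_{i\ne l}p_i|\mathbf h_{li}^\dagger\mathbf u_i|^2},\qquad r_l=\log(1+\gamma_l).
$$

The powers lie in a bounded set $\mathcal P=\{\mathbf p\ge\mathbf 0:\mathbf a_k^\top\mathbf p\le1,\ k=1,\dots,K\}$, where $\mathbf a_k\ge\mathbf 0$. The network is *single-constrained* if one inequality suffices to define $\mathcal P$. Its *region* $\mathcal S$ consists of the SINR vectors that can be met or exceeded. Any such vector can be met exactly by lowering powers. Two networks have the same rate region exactly when they have the same $\mathcal S$.

In a *SIMO network*, receiver $l$ has any finite number of antennas, and $\mathbf g_{il}$ is the channel to it from transmitter $i$, with $\mathbf g_{ll}\ne\mathbf 0$. After whitening, the noise covariance is $\mathbf I$. The powers lie in a bounded set $\mathcal X=\{\mathbf x\ge\mathbf 0:\mathbf c_k^\top\mathbf x\le1\text{ for all }k\}$, given by finitely many $\mathbf c_k\ge\mathbf 0$. The LMMSE receivers $\mathbf R_l^{-1}\mathbf g_{ll}$ give the SINRs

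$$
\Gamma_l(\mathbf x)=\frac{x_l}{Q_l(\mathbf x)},\qquad
Q_l=\frac1{\mathbf g_{ll}^\dagger\mathbf R_l^{-1}\mathbf g_{ll}},\qquad
\mathbf R_l=\mathbf I+\sum_{i\ne l}x_i\mathbf g_{il}\mathbf g_{il}^\dagger .
$$

A single-constrained SIMO network is always *normalized*: its weights are absorbed into the channels, so that the constraint is $\mathbf 1^\top\mathbf x\le1$.

### B. The Known Duality

The *dual* of a MISO network with the single constraint $\mathbf a^\top\mathbf p\le1$ is the normalized SIMO network with

$$
\mathbf g_{il}=\mathbf h_{il}/\sqrt{a_ln_i}.\tag{1}
$$

It has the same region [1]–[4]. To recall why, rescale the MISO network so that $\mathbf a=\mathbf n=\mathbf 1$ and $\mathbf h_{il}=\mathbf g_{il}$. For $\boldsymbol\gamma>\mathbf 0$, define $\mathbf M=\mathbf M(\boldsymbol\gamma,\mathbf U)$ by

$$
M_{ll}=|\mathbf g_{ll}^\dagger\mathbf u_l|^2/\gamma_l,\qquad M_{il}=-|\mathbf g_{il}^\dagger\mathbf u_l|^2\quad(i\ne l).\tag{2}
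$$

With beamformers $\mathbf U$, the two networks need powers solving $\mathbf M\mathbf p=\mathbf 1$ and $\mathbf M^\top\mathbf x=\mathbf 1$. Each system has a positive solution exactly when $\mathbf M$ is a nonsingular M-matrix, and then $\mathbf 1^\top\mathbf p=\mathbf 1^\top\mathbf x$.

### C. Geometry of a SIMO Region

Put $E_{li}=x_l\,\partial\log Q_l/\partial x_i$. The next lemma collects standard properties of interference functions [14].

**Lemma 1.** *The following hold in every SIMO network.*

1. *For $\mathbf x,\mathbf y\ge\mathbf 0$, the inequality $\boldsymbol\Gamma(\mathbf x)\le\boldsymbol\Gamma(\mathbf y)$ implies $\mathbf x\le\mathbf y$. The map $\boldsymbol\Gamma$ is injective, and the region is $\boldsymbol\Gamma(\mathcal X)$.*
2. *At each $\mathbf x\ge\mathbf 0$, the map $\boldsymbol\Gamma$ has a real-analytic local inverse that preserves the signs of the coordinates. The function $\Phi=\mathbf 1^\top\boldsymbol\Gamma^{-1}$ satisfies*
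$$
\partial\Phi/\partial\gamma_l=J_lQ_l,\qquad \mathbf J=(\mathbf I-\mathbf E^\top)^{-1}\mathbf 1\ge\mathbf 1.\tag{3}
$$
3. *In a normalized network, each ray of the nonnegative orthant meets the Pareto boundary $\boldsymbol\Gamma(\Delta)$ exactly once, where it leaves the region. The radial function $\tau(\boldsymbol\gamma)=\max\{t:t\boldsymbol\gamma\in\mathcal S\}$ is real-analytic for $\boldsymbol\gamma>\mathbf 0$.*

See Appendix A. We say that two regions *share a boundary piece* if their common positive boundary points have positive $(L-1)$-dimensional measure.

**Lemma 2.** *Suppose that a SIMO region shares a boundary piece with a single-constrained region $\mathcal S$. Then one of the constraints of that SIMO network has positive weights, and with this constraint alone the network has region $\mathcal S$.*

See Appendix B.

## III. Uniqueness of the Dual SIMO Network

### A. Generic Networks

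Let $\mathbf A^l$ be the Gram matrix at receiver $l$, with entries $A^l_{ij}=\mathbf g_{il}^\dagger\mathbf g_{jl}$. Expanding $\det\mathbf R_l$ and $\det(\mathbf R_l+x_l\mathbf g_{ll}\mathbf g_{ll}^\dagger)$ gives $Q_l=D_l/C_l$, where

$$
D_l=\sum_{T\not\ni l}\det\mathbf A^l_T\prod_{i\in T}x_i,\qquad
C_l=\sum_{T\not\ni l}\det\mathbf A^l_{T\cup\{l\}}\prod_{i\in T}x_i.\tag{4}
$$

**Definition 1.** Two normalized networks are *equivalent* if, for each $l$, there is a diagonal unitary $\boldsymbol\Lambda_l$ such that $\boldsymbol\Lambda_l^\dagger\tilde{\mathbf A}^l\boldsymbol\Lambda_l$ equals $\mathbf A^l$ or $(\mathbf A^l)^*$.

Equivalent networks differ only by the phases of the channel vectors and by a linear or antilinear isometry of their span at each array. By (4), they have the same $\boldsymbol\Gamma$.

We need the values of $\mathbf J$ at the vertices and on the edges of $\Delta$. Define $V_{il}=J_l(\mathbf e_i)/D_l(\mathbf e_i)$. Explicitly,

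$$
V_{ii}=1,\qquad V_{il}=\frac{1+|A^i_{il}|^2/A^i_{ii}}{1+A^l_{ii}}\quad(i\ne l).\tag{5}
$$

On the edge $\mathbf x=(1-t)\mathbf e_i+t\mathbf e_j$, only rows $i$ and $j$ of $\mathbf E$ are nonzero. Put $\hat J_m=C_iD_iC_jD_j(1-E_{ij}E_{ji})J_m$. Solving (3) gives

$$
\hat J_m=C_iD_iC_jD_j\big[1-E_{ij}E_{ji}+(1+E_{ji})E_{im}+(1+E_{ij})E_{jm}\big].\tag{6}
$$

Row $i$ of $\mathbf E$ has denominator $C_iD_i$. Hence $\hat J_m$ is a polynomial in $t$ and in the Gram entries.

**Definition 2.** A normalized network is *generic* if the following conditions hold. In each of them the indices $i,j,k,l$ are distinct.

- **(G1)** $\mathbf g_{il}$ is neither parallel nor orthogonal to $\mathbf g_{ll}$.
- **(G2)** The products $A^l_{li}A^l_{ij}A^l_{jl}$ and $A^l_{li}A^l_{ij}A^l_{jk}A^l_{kl}$ are not real.
- **(G3)** The principal minors of $\mathbf V$ of orders three and four are nonzero.
- **(G4)** For each set $S\supseteq\{i,j,l\}$ with $|S|\le4$, the polynomial $C_l$ on the edge $ij$ does not divide $\hat J_lD_l\prod_{m\in S\setminus\{l\}}C_mD_m$.

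**Lemma 3.** *Let $N_{\rm T}\ge2$, and fix $\mathbf a,\mathbf n>\mathbf 0$. The dual (1) is generic for all channels outside a closed set of Lebesgue measure zero. This remains true when the users are partitioned into cells, each with one transmit array and one common weight $a_l$.*

See Appendix C. The lemma covers interference, multicell and broadcast channels under any fading law with a density.

### B. The Uniqueness Theorem

**Theorem 1.** *Consider a single-constrained MISO network with a generic dual, and any single-constrained SIMO network. The following are equivalent.*

- *(a) The two rate regions are equal.*
- *(b) The regions share a boundary piece.*
- *(c) For every set of at most four users, the regions obtained by silencing all other users are equal.*
- *(d) The SIMO network is equivalent to the dual (1).*

See Appendix D. No genericity is required of the SIMO network. The theorem shows that the rate region determines the normalized channel lengths and all angles between channels at each array, including the angles between cross channels.

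The duality in [1] is stated for weighted sum rate maximization. Equality of the optimal values already forces uniqueness.

**Corollary 1.** *Consider a single-constrained MISO network with a generic dual, and any SIMO network. Let $W\subset\mathbb R^L_{>0}$ have positive Lebesgue measure. Suppose that for each $\mathbf w\in W$ the two maxima of $\mathbf w^\top\mathbf r$ are equal, and the MISO maximum is attained at some $\mathbf r>\mathbf 0$. Then the SIMO network, with a suitable one of its constraints retained, is equivalent to the dual (1).*

See Appendix E.

## IV. Networks with Multiple Constraints

### A. Power Constraints

**Theorem 2.** *Suppose that $\mathbf h_{il}$ is neither parallel nor orthogonal to $\mathbf h_{ll}$ whenever $i\ne l$. The MISO region is the region of some SIMO network if and only if the MISO network is single-constrained. Every such SIMO network is then single-constrained too.*

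See Appendix F. In particular, separate power budgets for the transmitters admit no exact dual under this hypothesis.

The reason is geometric. A SIMO network passes the corners of its power set on to its region. A MISO transmitter can instead trade power against leakage by turning its beam, and this rounds the corners.

Theorems 1 and 2 combine into the following converse.

**Corollary 2.** *Fix $N_{\rm T}\ge2$, the noise powers and $\mathcal P$. For almost every complex MISO channel, a SIMO network has the same rate region if and only if both networks are single-constrained and the SIMO network is equivalent to the dual (1).*

### B. Interference Temperature Constraints

Following [1], the interference temperature of an active user is $q_l=p_l/\gamma_l$. We impose finitely many constraints

$$
\mathbf b_m^\top\mathbf q\le\bar q_m,\qquad \mathbf b_m\ge\mathbf 0,\quad\bar q_m>0.\tag{7}
$$

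For fixed beamformers these are power constraints [1]. Their weights depend on the beamformers, however, so Theorem 2 does not cover them.

**Theorem 3.** *Let $\mathcal S$ be the region of a single-constrained MISO network whose dual satisfies (G1) and (G2). Add the constraints (7), and assume that:*

1. *some user has weight zero in every $\mathbf b_m$;*
2. *some positive boundary point of $\mathcal S$ is achieved with strict inequality in all of (7).*

*Then the positive SINR vectors that remain achievable form the positive part of a SIMO region if and only if (7) excludes no positive vector of $\mathcal S$.*

See Appendix G.

*Remark 1:* The first assumption says that there is an unprotected secondary user. If the only temperature constraint is $q_1\le\bar q_1$, the second holds as soon as $\bar q_1>n_1/\|\mathbf h_{11}\|^2$. Indeed, $q_1$ tends to $n_1/\|\mathbf h_{11}\|^2$ as a Pareto point approaches the first axis.

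## V. Examples

*Example 1 (One antenna is not enough):* In a normalized single-antenna network, let $B_{ll}=1/|g_{ll}|^2$ and $B_{li}=(1+|g_{il}|^2)/|g_{ll}|^2$ for $i\ne l$. Then $\Gamma_l(\mathbf x)=x_l/(\mathbf B\mathbf x)_l$ on $\Delta$. For $\mathbf d>\mathbf 0$, the substitution

$$
1+|\tilde g_{il}|^2=(1+|g_{il}|^2)\,d_i/d_l
$$

is a diagonal similarity of $\mathbf B$, so it preserves the region. If the cross gains are nonzero, every $\mathbf d$ near $\mathbf 1$ is admissible. This gives an $(L-1)$-parameter family of inequivalent networks with one region. For two users, the cross gains $(1,1)$ and $(3,0)$ give the same boundary,

$$
\big(|g_{11}|^2/\gamma_1-1\big)\big(|g_{22}|^2/\gamma_2-1\big)=4 .
$$

*Example 2 (Three users are not enough):* Let $N_{\rm T}\ge L\ge4$, and take a generic network with $\mathbf A^1$ close to $\mathbf I$. Choose phases so that the first row of $\mathbf A^1$ is positive. Conjugate only the entries $(2,3)$ and $(3,2)$. The resulting matrix is positive definite, so it defines a second network.

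No minor $\det\mathbf A^1_T$ with $|T\cup\{1\}|\le3$ has changed. Hence all three-user regions agree. The networks are not equivalent, because $A^1_{23}$ and $A^1_{24}$ are nonreal and only one of them was conjugated. By Theorem 1 their full regions differ.

*Example 3 (Individual budgets):* Let $\mathbf h_{11}=\mathbf h_{22}=[1,0]^\top$ and $\mathbf h_{12}=\mathbf h_{21}=[1,1]^\top$, with unit noise and $p_1,p_2\le1$. Maximum ratio transmission by user 1 and zero forcing by user 2 achieve $\boldsymbol\gamma=(1,1/4)$. In the reversed network with $x_1,x_2\le1$, the largest $\gamma_1$ compatible with $\gamma_2=1/4$ is $11/14$, attained at $\mathbf x=(1,3/8)$. Theorem 2 shows that no other choice of SIMO channels, antennas or linear power constraints reproduces this MISO region either.

## VI. Conclusions

For almost every complex MISO channel with at least two antennas, link reversal under one constraint is the only exact SIMO representation with linear power constraints. With several nonredundant power constraints, the families of dual networks used in [1], [5]–[7] thus reflect a real obstruction: in our model no single SIMO network has the whole region.

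We have not decided whether (G3) and (G4) can be dropped from Theorem 1, or the slackness assumption from Theorem 3. Per-antenna constraints are outside our model. Our results concern exact equality, and do not bound how well a SIMO network can approximate a given region.

## Appendix

### A. Proof of Lemma 1

We have $Q_l=\min\{\mathbf v^\dagger\mathbf R_l\mathbf v:\mathbf v^\dagger\mathbf g_{ll}=1\}$. Thus $Q_l$ is positive and nondecreasing, and $Q_l(\lambda\mathbf x)<\lambda Q_l(\mathbf x)$ for $\lambda>1$.

1) Let $\boldsymbol\Gamma(\mathbf x)\le\boldsymbol\Gamma(\mathbf y)$. Then $y_l=0$ forces $x_l=0$. If the largest ratio $x_l/y_l$ were some $\lambda>1$, its index would satisfy $Q_l(\mathbf x)<\lambda Q_l(\mathbf y)$, giving $\Gamma_l(\mathbf x)>\Gamma_l(\mathbf y)$. Hence $\mathbf x\le\mathbf y$. If $\mathbf 0\le\boldsymbol\gamma\le\boldsymbol\Gamma(\mathbf y)$, the iteration $\mathbf x\leftarrow\boldsymbol\gamma\circ\mathbf Q(\mathbf x)$ decreases from $\mathbf y$ to a preimage of $\boldsymbol\gamma$. So the region is $\boldsymbol\Gamma(\mathcal X)$.

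2) The Jacobian of $\boldsymbol\Gamma$ is $\mathrm{diag}(\mathbf Q)^{-1}(\mathbf I-\mathbf E)$, with $\mathbf E\ge0$. If $\mathbf v_l$ attains the minimum defining $Q_l$, then $\sum_ix_i\,\partial Q_l/\partial x_i=Q_l-\|\mathbf v_l\|^2$. Thus $(\mathbf E\mathbf x)_l<x_l$ when $x_l>0$, and row $l$ of $\mathbf E$ vanishes when $x_l=0$. The spectral radius of $\mathbf E$ is therefore below one. The inverse function theorem gives the local inverse and (3). Signs are preserved because $x_l=\gamma_lQ_l$.

3) By part 1, distinct points of $\boldsymbol\Gamma(\Delta)$ are incomparable. By part 2, a ray cannot leave the region at a point with $\Phi<1$. Finally, (3) lets us apply the analytic implicit function theorem to $\Phi(\tau\boldsymbol\gamma)=1$. ∎

### B. Proof of Lemma 2

Let $\tilde{\boldsymbol\Gamma}$ be the SINR map of the given SIMO network. Its positive boundary points lie in the finitely many sets $\tilde{\boldsymbol\Gamma}(Z_k)$, where $Z_k=\{\mathbf x>\mathbf 0:\mathbf c_k^\top\mathbf x=1\}$. Let $\tau$ be the radial function of $\mathcal S$. For some $k$, the analytic function $\tau(\tilde{\boldsymbol\Gamma}(\mathbf x))-1$ vanishes on a subset of $Z_k$ of positive measure. Since $Z_k$ is connected, it vanishes on all of $Z_k$.

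If $c_{kj}=0$, letting $x_j\to\infty$ would make $\mathcal S$ unbounded. Hence $\mathbf c_k>\mathbf 0$. By continuity, the Pareto boundary under this one constraint is contained in that of $\mathcal S$. Each ray meets each boundary once, so the regions are equal. ∎

### C. Proof of Lemma 3

Each instance of (G1)–(G4) is guaranteed by the nonvanishing of a suitable polynomial in the real and imaginary parts of the channels. For (G4), let $H$ be the product in question, and let $d$ bound its degree. Linear independence of $C_l,tC_l,\dots,t^dC_l,H$ implies (G4), and is equivalent to it when $C_l\ne0$. Independence is witnessed by a nonzero minor.

It therefore suffices to give one example for each instance. We use $\mathbf g_{il}=\mathbf g_i\in\mathbb C^2$, padded with zeros. Such channels belong to every cell pattern.

For (G1) and (G2), take $\mathbf g_l=\mathbf g_k=[1,0]^\top$, $\mathbf g_i=[1,1]^\top$ and $\mathbf g_j=[1,\sqrt{-1}]^\top$. Both products equal $1+\sqrt{-1}$.

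For (G3), take three or four unit vectors $\mathbf f_i$ with linearly independent projections $\mathbf f_i\mathbf f_i^\dagger$, and put $\mathbf g_i=\sqrt s\,\mathbf f_i$. As $s\to\infty$, the entries (5) tend to $|\mathbf f_i^\dagger\mathbf f_l|^2$. These form the nonsingular Gram matrix of the projections.

For (G4), take $\mathbf g_i=[1,0]^\top$, $\mathbf g_j=[0,1]^\top$, $\mathbf g_l=[\sqrt2,1]^\top$, and $\mathbf g_m=[1,1]^\top$ for a possible fourth user. Then

$$
C_i=D_i=1+t,\qquad C_j=D_j=2-t,\qquad D_l=D_m=(1+t)(2-t),
$$

$$
C_m=3,\qquad \hat J_l=(3-t)(1+t)^2(2-t)^2,\qquad C_l=4+t .
$$

Only $C_l$ vanishes at $t=-4$. ∎

### D. Proof of Theorem 1

Condition (d) implies (a) by (4). Condition (a) implies (b) and (c), and (b) implies (a) by Lemma 2. It remains to show that (c) implies (d). Quantities without a tilde belong to the dual, and those with a tilde to the other network.

*Step 1: Two users.* Keep only users 1 and 2, and put $\mathbf x=(1-t,t)$. By (4),

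$$
\Gamma_1=\frac{(1-t)(\alpha_1+d_1t)}{1+\beta_1t},\qquad
\Gamma_2=\frac{t(\alpha_2+d_2(1-t))}{1+\beta_2(1-t)}.
$$

Here $\alpha_l=A^l_{ll}$, $\beta_l$ is the other diagonal entry, and $d_l=\det\mathbf A^l_{\{1,2\}}$. Condition (G1) says that $0<d_l<\alpha_l\beta_l$. Both rational functions therefore have degree two. Their pole sets are $\{\infty,-1/\beta_1\}$ and $\{\infty,1+1/\beta_2\}$.

The function $\Gamma_2$ takes different values at the two poles of $\Gamma_1$, so $\Gamma_2\notin\mathbb C(\Gamma_1)$. Since $\mathbb C(t)$ has degree two over $\mathbb C(\Gamma_1)$, we obtain $\mathbb C(\Gamma_1,\Gamma_2)=\mathbb C(t)$. Thus $t$ is a rational function of the two SINRs.

By (c) and Lemma 1, $\tilde{\boldsymbol\Gamma}(t)=\boldsymbol\Gamma(\phi(t))$ for a homeomorphism $\phi$ of $[0,1]$ that fixes both ends. By the preceding paragraph, $\phi$ is rational. Comparing degrees gives

$$
2\deg\phi=\deg\tilde\Gamma_l\le2 .
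$$

So $\phi$ is a Möbius map, and both $\tilde\Gamma_l$ have degree two. This forces $\tilde d_l>0$, so both have a pole at infinity. Then $\phi(\infty)$ is a common pole of $\Gamma_1$ and $\Gamma_2$, and must be $\infty$. Having three fixed points, $\phi$ is the identity. Hence $\alpha_l$, $\beta_l$ and $d_l$ agree in the two networks. The same holds for every pair of users.

*Step 2: Three and four users.* We show that

$$
\det\tilde{\mathbf A}^l_T=\det\mathbf A^l_T\qquad\text{whenever }|T\cup\{l\}|\le4.\tag{8}
$$

Use induction on the size of $S=T\cup\{l\}$. Sizes one and two were settled in Step 1. Let $|S|\in\{3,4\}$, and silence the users outside $S$. By induction, only the top coefficients in (4) can differ. Thus, for $l\in S$,

$$
\tilde C_l=C_l+\nu_l\pi_l,\qquad\tilde D_l=D_l+\delta_l\pi_l,\qquad\pi_l=\prod_{i\in S\setminus\{l\}}x_i,
$$

with real constants $\nu_l,\delta_l$. Writing $\pi=\prod_{i\in S}x_i$, we get

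$$
\tilde\Gamma_l-\Gamma_l=\pi\,\frac{\nu_lD_l-\delta_lC_l}{D_l\tilde D_l}.
$$

By (c), $\Phi(\tilde{\boldsymbol\Gamma}(\mathbf x))=\Phi(\boldsymbol\Gamma(\mathbf x))=1$ on the simplex of $S$. Let a positive $\mathbf x$ approach a point where $\pi=0$. The two SINR vectors have the same limit. Apply the mean value theorem between them, divide by $\pi$, and use (3). This gives

$$
\sum_{l\in S}J_l\,\frac{\nu_lD_l-\delta_lC_l}{C_l\tilde D_l}=0\tag{9}
$$

on the relative boundary of the simplex.

Fix $l\in S$, and restrict (9) to an edge $ij$ with $i,j\in S\setminus\{l\}$. There $x_l=0$, so $\tilde D_m=D_m$ for every $m\ne l$. Replace each $J_m$ by $\hat J_m$, which multiplies (9) by a common factor. Then multiply by $C_l\tilde D_l\prod_{m\ne l}C_mD_m$. We obtain a polynomial identity in which every term is a multiple of $C_l$, except possibly

$$
\nu_l\,\hat J_lD_l\prod_{m\in S\setminus\{l\}}C_mD_m .
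$$

Condition (G4) forces $\nu_l=0$.

Now evaluate (9) at the vertices. All $\pi_l$ vanish there, since $|S|\ge3$. The resulting equations are $\mathbf V_S\boldsymbol\delta=\mathbf 0$. By (G3), $\boldsymbol\delta=\mathbf 0$, which proves (8).

*Step 3: From minors to Gram matrices.* This step is an elementary case of the principal minor problem [11]–[13]. Fix $l$ and drop the superscript. Choose phases so that row $l$ is positive in both $\mathbf A$ and $\tilde{\mathbf A}$. By (8), these rows agree, as do the diagonals and the moduli of all entries.

The minor on $\{l,i,j\}$ gives $\mathrm{Re}\,\tilde A_{ij}=\mathrm{Re}\,A_{ij}$. By (G2), $A_{ij}$ is not real. So each pair $\{i,j\}$ avoiding $l$ is of exactly one type: its entry is either kept or conjugated.

Suppose that a triangle $\{i,j,k\}$ avoiding $l$ contains both types, with $\{i,j\}$ the odd pair. Equality of the minors on this triangle gives

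$$
\mathrm{Re}(A_{ij}^*A_{jk}A_{ki})=\mathrm{Re}(A_{ij}A_{jk}A_{ki}).
$$

Hence $A_{jk}A_{ki}$ is real. It is a positive multiple of $A_{lj}A_{jk}A_{ki}A_{il}$, contrary to (G2). Thus pairs sharing an index have the same type, and so all pairs do. This is (d). ∎

### E. Proof of Corollary 1

The two optimal values are convex functions of $\mathbf w$ that agree on $W$. At almost every point of $W$, both are differentiable and have the same gradient. At such a point, that gradient is the unique optimal rate vector of each network. Its SINR vector $\boldsymbol\gamma$ therefore belongs to the set $\mathcal B$ of common positive boundary points.

The Lagrange condition on the hypersurface $\Phi=1$ gives

$$
\mathbf w=\lambda\,(\mathbf 1+\boldsymbol\gamma)\circ\nabla\Phi(\boldsymbol\gamma),\qquad\lambda>0 .
$$

The right side is smooth in $(\lambda,\boldsymbol\gamma)$. If $\mathcal B$ had $(L-1)$-dimensional measure zero, the image of $\mathbb R_{>0}\times\mathcal B$ would be a null set. But this image contains almost all of $W$. So the regions share a boundary piece, and Lemma 2 and Theorem 1 finish the proof. ∎

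### F. Proof of Theorem 2

A single-constrained network has the dual (1). If another SIMO network has the same region, Lemma 2 shows that one of its constraints alone gives that region. By injectivity of its SINR map, that constraint defines $\mathcal X$.

Conversely, suppose that $\mathcal S=\boldsymbol\Gamma(\mathcal X)$ for some SIMO network. Rescale so that $\mathbf n=\mathbf 1$ and $\max_ka_{kl}=1$ for each $l$. Then $\mathcal P$ contains every $\mathbf e_l$. It suffices to prove that $\mathbf 1^\top\mathbf p\le1$ on $\mathcal P$.

*Step 1: Two users.* Suppose that $\mathcal X$ has a positive vertex, and let $(\mathbf p,\mathbf U)$ achieve its SINR vector exactly. Move $\mathbf u_1$ along any smooth curve on the unit sphere, keeping the other variables fixed. Applying $\boldsymbol\Gamma^{-1}$ to the resulting SINRs gives a smooth curve in $\mathcal X$ through a vertex. Its velocity there must vanish.

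Both SINRs are therefore stationary in $\mathbf u_1$. Hence $\mathbf u_1$ is an eigenvector of both $\mathbf h_{11}\mathbf h_{11}^\dagger$ and $\mathbf h_{21}\mathbf h_{21}^\dagger$. Since $\gamma_1>0$, it is parallel to $\mathbf h_{11}$. Then $\mathbf h_{21}$ is parallel or orthogonal to $\mathbf h_{11}$, a contradiction. So $\mathcal X$ is a triangle, and $\mathcal S$ is a single-constrained region.

Among the MISO constraints of the form $p_1+\alpha p_2\le1$, take the one with the largest $\alpha$. If $\alpha=0$, then $(1,\epsilon)\in\mathcal P$ for small $\epsilon>0$. By zero forcing, user 2 obtains a positive SINR while user 1 keeps its maximum. This is impossible in a single-constrained region, by Lemma 1. Hence $\alpha>0$.

Let $\mathcal S'\supseteq\mathcal S$ be the region under this constraint alone. Its Pareto points near the first axis are achieved by powers near $(1,0)$. These powers satisfy all the other constraints, by the choice of $\alpha$. So $\mathcal S'$ and $\mathcal S$ share a boundary piece, and Lemma 2 gives $\mathcal S'=\mathcal S$. The largest values of $\gamma_2$ in the two regions are $\|\mathbf h_{22}\|^2/\alpha$ and $\|\mathbf h_{22}\|^2$. Thus $\alpha=1$.

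*Step 2: The loss of one user to first order.* For general $L$, let $\mathcal A$ be the convex hull of the vectors $(a_{k2},\dots,a_{kL})$ with $a_{k1}=1$. Applying Step 1 to the users $\{1,j\}$ shows that

$$
\max_{\boldsymbol\alpha\in\mathcal A}\alpha_j=1\qquad(j\ge2).\tag{10}
$$

For $\mathbf d>\mathbf 0$, let $\gamma_1(\epsilon)$ be the largest SINR of user 1 when each user $j\ge2$ receives at least $\epsilon d_j$. Define

$$
\psi(\mathbf d)=\lim_{\epsilon\downarrow0}\frac{1-\gamma_1(\epsilon)/\gamma_1(0)}{\epsilon}.
$$

We compute this limit in both networks.

Near $\gamma_1(0)\mathbf e_1$, the SIMO region is cut out of the orthant by the smooth inequalities $\mathbf c_k^\top\boldsymbol\Gamma^{-1}(\boldsymbol\gamma)\le1$. Each tight one has a positive derivative in $\gamma_1$. By the implicit function theorem, $\psi$ exists and is a maximum of finitely many linear functions.

For the MISO network, put $\kappa_j=1+|\mathbf h_{j1}^\dagger\mathbf h_{11}|^2/\|\mathbf h_{11}\|^2$. For $\alpha\ge0$, let

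$$
f_j(\alpha)=\min_{\mathbf h_{jj}^\dagger\mathbf v=1}\big(\alpha\|\mathbf v\|^2+|\mathbf h_{1j}^\dagger\mathbf v|^2\big)
=\frac1{\|\mathbf h_{jj}\|^2}\Big(\alpha+\frac{\lambda_j\alpha}{\alpha+\mu_j}\Big).
$$

Here $\lambda_j$ and $\mu_j$ are the squared lengths of the components of $\mathbf h_{1j}$ parallel and orthogonal to $\mathbf h_{jj}$. Both are positive, so $f_j$ is strictly increasing and strictly concave. We claim that

$$
\psi(\mathbf d)=\max_{\boldsymbol\alpha\in\mathcal A}\sum_{j\ge2}d_j\kappa_jf_j(\alpha_j).\tag{11}
$$

For the upper bound, fix vectors $\mathbf v_j$ with $\mathbf h_{jj}^\dagger\mathbf v_j=1$. Choose

$$
\sqrt{p_j}\,\mathbf u_j=\sqrt{\epsilon d_j(\kappa_j+\sqrt\epsilon)}\;\mathbf v_j,\qquad
p_1=1-\max_{\boldsymbol\alpha\in\mathcal A}\sum_{j\ge2}\alpha_jp_j,\qquad
\mathbf u_1=\frac{\mathbf h_{11}}{\|\mathbf h_{11}\|}.
$$

The interference plus noise at receiver $j$ is at most $\kappa_j+O(\epsilon)$. For small $\epsilon$, this choice is feasible and meets the targets. It gives

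$$
\psi(\mathbf d)\le\max_{\boldsymbol\alpha\in\mathcal A}\sum_{j\ge2}d_j\kappa_j\big(\alpha_j\|\mathbf v_j\|^2+|\mathbf h_{1j}^\dagger\mathbf v_j|^2\big).
$$

The sum is convex in the $\mathbf v_j$ and affine in $\boldsymbol\alpha$, and $\mathcal A$ is compact and convex. Taking the infimum over the $\mathbf v_j$ and applying the minimax theorem [15] proves the upper bound in (11).

For the lower bound, take optimal solutions as $\epsilon\downarrow0$. Since $\gamma_1(\epsilon)\to\|\mathbf h_{11}\|^2$, we have $p_1\to1$, and $\mathbf u_1$ aligns with $\mathbf h_{11}$. The target of user $j$ then requires $p_j|\mathbf h_{jj}^\dagger\mathbf u_j|^2\ge\epsilon d_j\kappa_j(1-o(1))$. For each $\boldsymbol\alpha\in\mathcal A$, with sums over $j\ge2$,

$$
\frac{\gamma_1(\epsilon)}{\gamma_1(0)}\le\frac{1-\sum_j\alpha_jp_j}{1+\sum_jp_j|\mathbf h_{1j}^\dagger\mathbf u_j|^2}\le\frac1{1+\sum_jp_j\big(\alpha_j+|\mathbf h_{1j}^\dagger\mathbf u_j|^2\big)}.
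$$

The $j$th term of the last sum is at least $p_j|\mathbf h_{jj}^\dagger\mathbf u_j|^2f_j(\alpha_j)$. This proves (11).

*Step 3: Comparison.* By strict concavity, (11) has a unique maximizer $\boldsymbol\alpha(\mathbf d)$. So $\psi$ is differentiable for $\mathbf d>\mathbf 0$, with partial derivatives $\kappa_jf_j(\alpha_j(\mathbf d))$. The gradient of a differentiable convex function is continuous. By the SIMO description, this gradient takes finitely many values. It is therefore constant, and so is $\boldsymbol\alpha(\mathbf d)$.

Letting $\mathbf d\to\mathbf e_j$ shows that this one vector maximizes every coordinate over $\mathcal A$. By (10), it is $\mathbf 1$. Thus $\mathbf 1^\top\mathbf p\le1$ is a convex combination of the constraints defining $\mathcal P$. ∎

### G. Proof of Theorem 3

If (7) excludes no positive vector, the dual (1) serves. For the converse, rescale so that $\mathbf a=\mathbf n=\mathbf 1$. This only rescales the entries of the $\mathbf b_m$. Let $\boldsymbol\Gamma$ belong to the dual. Suppose that the achievable positive vectors form the positive part of a SIMO region $\tilde{\boldsymbol\Gamma}(\mathcal X)$.

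*Step 1: The region has a ridge.* Let $\boldsymbol\gamma=\boldsymbol\Gamma(\mathbf x)$ with $\mathbf x\in\Delta$ positive. Any $\mathbf U$ achieving $\boldsymbol\gamma$ within the power budget gives, by (2), dual powers $\mathbf y$ with $\mathbf 1^\top\mathbf y\le1$ and $\boldsymbol\Gamma(\mathbf y)\ge\boldsymbol\gamma$. Lemma 1 forces $\mathbf y=\mathbf x$. So each $\mathbf u_l$ is an optimal receiver at $\mathbf x$, and is parallel to $\mathbf R_l(\mathbf x)^{-1}\mathbf g_{ll}$.

The temperatures are consequently continuous along the positive boundary of $\mathcal S$. By assumption 2, $\tilde{\boldsymbol\Gamma}(\mathcal X)$ shares a boundary piece with $\mathcal S$. By Lemma 2, we may normalize so that $\mathbf 1^\top\tilde{\mathbf x}\le1$ is a constraint of $\mathcal X$ and $\tilde{\boldsymbol\Gamma}(\Delta)=\boldsymbol\Gamma(\Delta)$. The polytope $\mathcal X\cap\Delta$ has dimension $L-1$. If it equals $\Delta$, we are done.

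Otherwise it has a facet $\mathcal F$ whose relative interior consists of positive vectors. This facet has full dimension in a section $\Pi=\Delta\cap\{\mathbf c^\top\tilde{\mathbf x}=1\}$, where $\mathbf c$ is a constraint vector not parallel to $\mathbf 1$. Since $\Pi$ contains a positive point, $c_i<1<c_j$ for some $i,j$. So $\Pi$ meets the interior of the edge $ij$.

*Step 2: A second multiplier along the ridge.* Take $\tilde{\mathbf x}$ in the relative interior of $\mathcal F$. Write $\boldsymbol\gamma=\tilde{\boldsymbol\Gamma}(\tilde{\mathbf x})=\boldsymbol\Gamma(\mathbf x)$, and let $\mathbf U$ achieve it. The powers $\mathbf p=\mathbf M^{-1}\mathbf 1$ and the temperatures $p_l/\gamma_l$ are smooth near $(\boldsymbol\gamma,\mathbf U)$. The total power has zero derivative in $\mathbf U$, because $\mathbf U$ minimizes it. Its derivative in $\boldsymbol\gamma$ is nonzero.

Suppose that some tangent direction $\dot{\mathbf U}$ strictly decreases all tight left sides of (7). Let $\dot{\boldsymbol\gamma}$ be any direction that strictly decreases the total power. For large $\lambda$, a short move along $(\dot{\boldsymbol\gamma},\lambda\dot{\mathbf U})$ respects every constraint. The feasible directions at $\boldsymbol\gamma$ would then contain an open half-space. This is impossible, since two SIMO constraints with independent normals are tight there.

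Hence some constraint in (7) is tight. By Gordan's theorem of the alternative, a convex combination $\mathbf b\ne\mathbf 0$ of the tight $\mathbf b_m$ makes $\mathbf b^\top\mathbf q$ stationary in $\mathbf U$. Put $z_l=b_l/\gamma_l$, so that $\mathbf b^\top\mathbf q=\mathbf z^\top\mathbf p$. Define $\boldsymbol\xi$ by $\mathbf M^\top(\boldsymbol\gamma\circ\boldsymbol\xi)=\mathbf z$.

The derivative of $\mathbf z^\top\mathbf p$ is $-(\boldsymbol\gamma\circ\boldsymbol\xi)^\top\dot{\mathbf M}\mathbf p$, and column $l$ of $\mathbf M$ involves only $\mathbf u_l$. Stationarity on each unit sphere thus gives

$$
\Big(\xi_l\mathbf g_{ll}\mathbf g_{ll}^\dagger-\sum_{m\ne l}\gamma_m\xi_m\mathbf g_{ml}\mathbf g_{ml}^\dagger-z_l\mathbf I\Big)\mathbf v_l=\mathbf 0,\qquad\mathbf v_l=\mathbf R_l(\mathbf x)^{-1}\mathbf g_{ll},\tag{12}
$$

for every $l$. Regard (12) as a real linear system in $(\mathbf z,\boldsymbol\xi)$. It always has the solution $(\mathbf 1,\mathbf Q(\mathbf x))$. Our $\mathbf z$ is nonzero and, by assumption 1, has a zero entry. So the solution space has dimension at least two.

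*Step 3: Continuation to an edge.* This dimension bound is expressed by the vanishing of minors. They are analytic in $\tilde{\mathbf x}$ on the relative interior of $\Pi$, and continuous on $\Pi$. The bound therefore holds on all of $\Pi$, including its point on the edge $ij$. There only $\gamma_i$ and $\gamma_j$ are positive.

At that point, subtract a multiple of $(\mathbf 1,\mathbf Q(\mathbf x))$ from any solution to make $z_i=0$. Equation $i$ becomes

$$
\xi_i(\mathbf g_{ii}^\dagger\mathbf v_i)\,\mathbf g_{ii}=\gamma_j\xi_j(\mathbf g_{ji}^\dagger\mathbf v_i)\,\mathbf g_{ji}.
$$

We have $\mathbf g_{ii}^\dagger\mathbf v_i>0$ and $\mathbf g_{ji}^\dagger\mathbf v_i=\mathbf g_{ji}^\dagger\mathbf g_{ii}/(1+x_j\|\mathbf g_{ji}\|^2)$. Condition (G1) gives $\xi_i=\xi_j=0$, and equation $j$ then gives $z_j=0$.

For $l\notin\{i,j\}$, equation $l$ reads $\xi_l(\mathbf g_{ll}^\dagger\mathbf v_l)\mathbf g_{ll}=z_l\mathbf v_l$. A nonzero solution would make $\mathbf g_{ll}$ an eigenvector of $x_i\mathbf g_{il}\mathbf g_{il}^\dagger+x_j\mathbf g_{jl}\mathbf g_{jl}^\dagger$, with a real eigenvalue $\sigma$. Multiplying the eigenvector equation by $A^l_{li}\mathbf g_{il}^\dagger$ yields

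$$
x_jA^l_{li}A^l_{ij}A^l_{jl}=(\sigma-x_iA^l_{ii})\,|A^l_{li}|^2 .
$$

The right side is real, contrary to (G2). Hence $z_l=\xi_l=0$. The solution space is one-dimensional at this point, a contradiction. ∎
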